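# Lower Bounds for Local Functional Principal Component Analysis at Typical Points

Claude

*Autonomous unpublished manuscript*

**Abstract.** The local covariance operator of a random function $X$ at a point $x$ is the second moment of $X-x$ over a ball of radius $h$. Its norm is at most $h^2F_x(h)$, where $F_x$ is the small ball probability. Mas (2008) gave a smaller bound $O(v(h))$ under assumptions on the law and on the centre. We study how far this improvement extends to centres drawn from the law of $X$. For every law on a separable Hilbert space and almost every $x$, the bound $O(v(h))$ forces $-\log F_x(h)=O(\log^2(1/h))$, and an example attains this rate. If $-\log F_x$ has polynomial order $\gamma>0$ at such a point, the norm is at least $c(\gamma)h^2F_x(h)$ along a sequence of bandwidths tending to zero. Gaussian laws show that our constant has the best possible order as $\gamma\to0$ and the best possible limit, $1/2$, as $\gamma\to\infty$. The main tool is a dimension-free exponential inequality for the mean shift.

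## 1 Introduction

### 1.1 The general framework

Local principal component analysis keeps the curves within distance $h$ of a given curve $x$ and diagonalizes their second moment around $x$. In infinite dimension one may expect these neighbours to spread over more and more directions as $h$ decreases. The first eigenvalue would then be negligible compared with the trace.

Theorem 2 of Mas (2008) is a statement of this kind. It assumes independent scores, a regularity property of the small ball probability and a summability condition on the centre. In the Gaussian example of that paper, the admissible centres are smoother than the data and form a null set. In prediction, however, the centre is a new observation. We therefore ask for which laws such an estimate can hold on a set of centres of positive probability.

We find an obstruction that depends only on the small ball probability. If this probability decays quickly at a typical point, then the barycentres of small balls move away from their centre, and this displacement produces a large eigenvalue. No independence, density, moment or regular variation assumption is needed.

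### 1.2 Earlier work

Berlinet, Elamine and Mas (2011) use local covariance operators in local linear regression and record a lower bound of order $v(h)$ for their norm. Mas (2012) studies small ball probabilities and local moments for series with independent coefficients. For Gaussian small balls with random centres, see Dereich (2003) and Dereich and Lifshits (2005). We know of no earlier distribution-free lower bound of the order of the trace in infinite dimension.

In Euclidean space, the displacement of barycentres is a known measure of non-flatness. We refer to Mattila and Preiss (1995) for symmetric measures, and to Mayboroda and Volberg (2009) and Villa (2022) for square functions and rectifiability. These results concern a fixed finite dimension. In a Hilbert space even the density theorem may fail (Preiss (1981); see also Wang et al. (2026)), and we do not use it.

Our proofs rely on the observation of a random vector in Gaussian noise. We use the relation between information and mean square error (Duncan (1970), Guo, Shamai and Verdú (2005)) and an information bound of Haussler and Opper (1997). The posterior process is a form of the stochastic localization of Eldan (2013). Zadik (2026) applies related Bayesian tools to Gaussian suprema.

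## 2 Local means and local covariance operators

Let $H$ be a separable real Hilbert space, $\|\cdot\|_\infty$ the operator norm, and $X$ a random element of $H$ with law $\mu$. For $x$ in the support of $\mu$, set

$$F_x(h)=\mathbb P(\|X-x\|\le h),\qquad m_x(h)=\mathbb E\big(X-x\,\big|\,\|X-x\|\le h\big),$$

$$\Gamma_x(h)=\mathbb E\big[(X-x)\otimes(X-x)\,\mathbf 1_{\{\|X-x\|\le h\}}\big],\qquad v_x(h)=\int_0^h rF_x(r)\,dr .$$

Then

$$F_x(h)\|m_x(h)\|^2\le\|\Gamma_x(h)\|_\infty\le h^2F_x(h).\tag{1}$$

**Definition 1.** The small ball exponent and the displacement at $x$ are

$$\gamma(x)=\inf\{g>0:-\log F_x(h)=O(h^{-g})\text{ as }h\to0\}\in[0,\infty],\qquad \kappa(x)=\limsup_{h\to0}\frac{\|m_x(h)\|^2}{h^2}.$$

**Remark 1.** Mas (2008) assumes that $R=\|X-x\|$ has a density $f$ in de Haan's class $\Gamma$, with auxiliary function $\rho$. He replaces the indicator in $\Gamma_x$ by $K(R/h)$, where $K\ge0$ is supported by $[0,1]$, has bounded derivative there, and satisfies $K(1)>0$. His estimate for the resulting operator is

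$$\|\Gamma_K(h)\|_\infty=O(v(h)),\qquad v(h)=\mathbb E[K(R/h)R\rho(R)].$$

Since $\rho f\sim F_x$ (his Fact 3), we have $v\sim v_x$ for the indicator kernel and $v=O(v_x)$ in general. Thus $v_x$ extends his scale to arbitrary laws.

The choice of kernel does not affect the orders considered below. If $K\ge K(1)/2$ on $[\eta,1]$ with $0<\eta<1$, then, as positive operators,

$$\Gamma_K(h)\le(\sup K)\,\Gamma_x(h),\qquad \Gamma_x(h)\le\frac{2}{K(1)}\sum_{j\ge0}\Gamma_K(\eta^jh).$$

Moreover $v_x(\eta h)\le\eta^2v_x(h)$. Hence each of the bounds $O(v_x(h)\log^p(1/h))$, $p\ge0$, and $o(h^2F_x(h))$ holds for $\Gamma_K$ if and only if it holds for $\Gamma_x$.

## 3 Intermezzo about Laplace transforms and the mean shift

For $x\in H$ and $t\ge0$, define

$$\Phi_x(t)=-\log\int e^{-t\|y-x\|^2/2}\mu(dy),\qquad \mu_{x,t}(dy)=e^{\Phi_x(t)-t\|y-x\|^2/2}\mu(dy).$$

For $t>0$, let

$$B_t(x)=x-\int y\,\mu_{x,t}(dy).$$

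Up to sign, this is the mean shift of Fukunaga and Hostetler (1975). We need three elementary facts.

**Fact 1.** The function $\Phi_x$ is continuous, nondecreasing and concave, with $\Phi_x(0)=0$. For fixed $t$, it is bounded on bounded sets of $x$. Since $2\Phi_x'(t)=\int\|y-x\|^2\mu_{x,t}(dy)$,

$$\|B_t(x)\|^2\le2\Phi_x'(t)\le 2\Phi_x(t)/t.\tag{2}$$

**Fact 2.** Fix $x$ in the support and put $\omega_t(dh)=e^{\Phi_x(t)}\,th\,e^{-th^2/2}dh$ on $(0,\infty)$. Fubini's theorem gives

$$\int F_x\,d\omega_t=1,\qquad \int h^2F_x\,d\omega_t=2\Phi_x'(t)+\frac2t,\qquad \int v_x\,d\omega_t=\frac1t,\tag{3}$$

as well as $\int m_xF_x\,d\omega_t=-B_t(x)$. For fixed $h_0>0$ we have $e^{\Phi_x(t)}\le e^{th_0^2/8}/F_x(h_0/2)$, so $\int_{h_0}^\infty h^2d\omega_t$ decays exponentially in $t$. Jensen's inequality now gives, as $t\to\infty$,

$$\|B_t(x)\|^2\le\int_0^{h_0}\|m_x\|^2F_x\,d\omega_t+O(1/t).\tag{4}$$

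**Fact 3.** From $e^{-\Phi_x(t)}\le F_x(h)+e^{-th^2/2}$ we get $-\log F_x(h)\le\Phi_x(t)+1$ whenever $th^2/2\ge\Phi_x(t)+1$. This has two consequences.

- If $\Phi_x(t)=O(t^\theta)$ with $\theta>0$, then $\gamma(x)/(\gamma(x)+2)\le\theta$, the ratio being $1$ when $\gamma(x)=\infty$. For $\theta<1$, take $t=Ch^{-2/(1-\theta)}$ with $C$ large.
- If $\Phi_x(t)=O(\log^qt)$ with $q>0$, then $-\log F_x(h)=O(\log^q(1/h))$. Take $t=h^{-3}$.

## 4 Main results

We give two lower bounds, each followed by an example showing its sharpness, and then the inequality from which both are derived.

### 4.1 When the trace bound cannot be improved

**Theorem 1.** *Let $\mu$ be any Borel probability measure on $H$. For $\mu$-almost every $x$, writing $\gamma=\gamma(x)$,*

$$\limsup_{h\to0}\frac{\|\Gamma_x(h)\|_\infty}{h^2F_x(h)}\ \ge\ \kappa(x)\ \ge\ \max\left\{\frac{1}{2400}\,\frac{\gamma}{\gamma+2},\ \ \frac12-\frac{8\log(\gamma+2)}{\gamma+2}\right\}.$$

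*The right-hand side is read as $1/2$ when $\gamma=\infty$.*

Thus, at almost every point with a positive small ball exponent, the upper bound in (1) cannot be replaced by $o(h^2F_x(h))$.

**Proposition 1.** *Let $X$ be centred Gaussian with covariance eigenvalues $\lambda_k\sim Lk^{-1-2/\gamma}$, where $L,\gamma\in(0,\infty)$. For $\mu$-almost every $x$, we have $-\log F_x(h)\asymp h^{-\gamma}$ and*

$$\lim_{h\to0}\frac{\|\Gamma_x(h)\|_\infty}{h^2F_x(h)}=\lim_{h\to0}\frac{\|m_x(h)\|^2}{h^2}=\frac{\gamma}{2\gamma+2}.$$

The bound in Theorem 1 therefore has the optimal order as $\gamma\to0$ and the optimal limit as $\gamma\to\infty$.

**Example 1.** For Brownian motion in $L^2[0,1]$ we have $\gamma=2$. At almost every path, the first local eigenvalue is equivalent to $h^2F_x(h)/3$.

### 4.2 The range of the bound $O(v(h))$

**Theorem 2.** *Let $p\ge0$.*

*(a) For any Borel probability measure $\mu$ on $H$ and $\mu$-almost every $x$, the estimate*

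$$\|\Gamma_x(h)\|_\infty=O\big(v_x(h)\log^p(1/h)\big)\tag{5}$$

*implies $-\log F_x(h)=O(\log^{p+2}(1/h))$.*

*(b) If $\dim H=\infty$, there is a compactly supported law for which (5) holds and $-\log F_x(h)\asymp\log^{p+2}(1/h)$ at every point of the support.*

The case $p=0$ answers the question of the introduction in terms of small ball rates. Outside a null set of centres, the conclusion of Mas's theorem requires $F_x(h)\ge\exp(-C_x\log^2(1/h))$ for small $h$, whatever hypotheses are used to obtain it. By (b), this restriction cannot be strengthened.

### 4.3 A dimension-free inequality

**Theorem 3.** *Let $\mu$ be any Borel probability measure on $H$, and let $t>0$, $a\ge0$ and $0<\varepsilon<1$. Each of the following inequalities holds for all $x$ outside a set of $\mu$-measure at most $e^{-a}$:*

$$\Phi_x(2t)-\Phi_x(t)\le800\int_0^t\|B_s(x)\|^2ds+a,\tag{6}$$

$$\Phi_x(t/\varepsilon^3)\le\frac{2+\varepsilon}{\varepsilon^3}\Big(\varepsilon\,\Phi_x(t)+\frac t2\|B_t(x)\|^2\Big)+a.\tag{7}$$

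**Remark 2.** For a positive continuous density on $\mathbb R^d$, the left side of (6) tends to $\frac d2\log2$. In general it measures the dimension seen at resolution $t$. Inequality (6) says that this dimension must be paid for by mean shift at coarser resolutions.

The two terms in (6) are comparable on average for every Gaussian law and every $t$. Indeed, let $d_t=\sum_k t\lambda_k/(1+t\lambda_k)$. The formulas of Section 5.4 show that the integral has mean $d_t$, while the left side has mean between $d_t/4$ and $d_t$.

### 4.4 Conclusion and perspectives

The lower bounds concern almost every centre, so they leave room for better estimates at exceptional smooth centres. They hold along a sequence of bandwidths, which may depend on the centre. We have not optimized the numerical constants, and the exact best function of $\gamma$ in Theorem 1 remains open.

Theorem 1 also bears on the first-order truncated moment, whose study was proposed in Mas (2008). The population bias of local averaging for the regression function $\langle f,\cdot\rangle$ is $\langle f,m_x(h)\rangle$. At almost every $x$ with $\gamma(x)>0$, its supremum over unit vectors $f$ is not $o(h)$.

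## 5 Mathematical derivations

### 5.1 Preliminary material

Let $\pi$ be a probability measure with bounded support such that $\pi\le e^a\mu$. Put

$$\Psi(t)=\int\Phi_x(t)\,\pi(dx),\qquad b(t)^2=\int\|B_t(x)\|^2\,\pi(dx).$$

It suffices to prove (6) and (7) after integration against every such $\pi$. Indeed, suppose that one of them fails on a set of measure greater than $e^{-a}$. This set has a bounded Borel subset $A$ with $\mu(A)>e^{-a}$, and $\pi=\mu(\cdot\,|A)$ violates the integrated inequality.

We may also assume that $H=\mathbb R^n$. To see this, project $\mu$ and $\pi$ on the first $n$ vectors of an orthonormal basis. The domination is preserved. The projected versions of $\Phi_x(t)$ increase to $\Phi_x(t)$, and those of $B_t(x)$ converge to $B_t(x)$ by dominated convergence. By (2), uniformly in $n$, the projected $b(s)^2$ is at most $2\Psi(s)/s$, and its integral over $(0,\delta)$ is at most $2\Psi(\delta)$, which tends to zero with $\delta$. The integrated inequalities therefore pass to the limit.

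Let $\xi$ have law $\pi$, and let $W$ be an independent standard Brownian motion in $\mathbb R^n$. Set

$$Z_s=s\xi+W_s,\qquad \mathcal F_s=\sigma(Z_r:r\le s),\qquad \hat\xi_s=\mathbb E(\xi|\mathcal F_s),$$

$$M(s)=\mathbb E\|\xi-\hat\xi_s\|^2,\qquad I(s)=\frac12\int_0^sM(r)\,dr.$$

The function $M$ is nonincreasing, and $Z_s$ is sufficient for $\xi$ in $\mathcal F_s$. By Duncan (1970) and Guo, Shamai and Verdú (2005), $I(s)$ is the mutual information between $\xi$ and $Z_s$.

**Lemma 1.** *For $s,t>0$,*

$$\Psi(s/4)\le I(s)+a,\qquad \Psi(t)\le I(s)+tM(s)+a.$$

**Proof.** We use throughout that $\Phi_x(t)\le a-\log\int e^{-t\|y-x\|^2/2}\pi(dy)$.

The first bound is that of Haussler and Opper (1997). Let $p_x$ be the density of $N(sx,s\,\mathrm{Id})$, and put $p=\int p_x\,\pi(dx)$ and $\tilde p=\int\sqrt{p_x}\,\pi(dx)$. Then

$$\mathbb E\Big(\frac{\tilde p}{\sqrt{p_\xi}}(Z_s)\,\Big|\,\xi\Big)=\int e^{-s\|y-\xi\|^2/8}\pi(dy),\qquad \mathbb E\,\frac{p}{\tilde p\sqrt{p_\xi}}(Z_s)=1.$$

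Apply Jensen's inequality for the logarithm to both identities and add. The bound follows because $\mathbb E\log(p/p_\xi)(Z_s)=-I(s)$.

For the second bound, let $\xi'$ be a conditionally independent copy of $\xi$ given $Z_s$. The Gibbs variational inequality gives

$$-\log\int e^{-t\|y-\xi\|^2/2}\pi(dy)\le \mathrm{KL}\big(\mathrm{Law}(\xi'|\xi)\,\|\,\pi\big)+\frac t2\,\mathbb E\big(\|\xi'-\xi\|^2\,\big|\,\xi\big).$$

The first term has mean at most $I(s)$ by data processing. The second has mean $tM(s)$. ∎

Now fix $t>0$ and $0\le u<S$. Draw $\xi'$ from the conditional law of $\xi$ given $\mathcal F_u$, conditionally independently of $(\xi,Z)$. Let $\mathcal G_s=\sigma(\xi')\vee\mathcal F_s$. Write $B=B_t(\xi)$ and

$$\beta(s)=\mathbb E\langle B,\xi-\hat\xi_s\rangle.$$

For a bounded random vector $Q$, put

$$D(Q)=\mathbb E\|\xi-Q\|^2-2\mathbb E\langle B,\xi-Q\rangle=\mathbb E\|\xi-B-Q\|^2-b(t)^2.\tag{8}$$

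In particular, $D(\xi')=2(M-\beta)(u)$ and $D(\hat\xi_s)=M(s)-2\beta(s)$.

**Lemma 2.** *Let $\alpha$ be a bounded measurable deterministic function, and let $\tau\ge0$ satisfy $\tau+\int_0^S\alpha^2\le t$. For every bounded $(\mathcal G_s)$-progressive process $P$,*

$$\Psi(t)-\Psi(\tau)\ge\int_0^S\alpha(s)\,(M-\beta)(s\vee u)\,ds-\tau(M-\beta)(u)-\frac12\int_0^S\alpha(s)^2D(P_s)\,ds.$$

**Proof.** Define $V_0=0$ and

$$dV_s=\begin{cases}dZ_s-\xi'\,ds,&s\le u,\\ dZ_s-\hat\xi_s\,ds,&s>u.\end{cases}$$

This is a $(\mathcal G_s)$-Brownian motion. On $[0,u]$, the pair $(\xi',Z)$ has the same law as $(\xi,Z)$. For $s\ge u$, we have $\mathbb E(\xi|\mathcal G_s)=\hat\xi_s$, and the future increments of $W$ are independent of $\mathcal G_s$, so Lévy's characterization applies.

For $y\in\mathbb R^n$, let

$$\mathcal E(y)=\exp\Big(\Big\langle y,\int_0^S\alpha\,dV\Big\rangle-\int_0^S\alpha\langle P,dV\rangle-\frac12\int_0^S\alpha^2\|y-P\|^2ds\Big).$$

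The integrand $\alpha(y-P)$ is bounded, so $\mathbb E(\mathcal E(y)|\xi')=1$. Conditionally on all the preceding variables, draw $Y$ from $\mu_{\xi,t}$. Then

$$\mathbb E\Big[\mathcal E(Y)\,\frac{d\mu_{\xi',\tau}}{d\mu_{\xi,t}}(Y)\Big]=\mathbb E\int\mathcal E(y)\,\mu_{\xi',\tau}(dy)=1.$$

By Jensen's inequality, the logarithm of the quantity in brackets has nonpositive mean.

The conditional mean of $Y$ is $\xi-B$. With $T=\mathbb E\|Y-\xi\|^2$, we therefore have $\mathbb E\|Y-Q\|^2=T+D(Q)$ for $Q=\xi'$ and for $Q=P_s$. Expanding the logarithm gives

$$\Psi(t)-\Psi(\tau)\ge\mathbb E\Big\langle\xi-B,\int_0^S\alpha\,dV\Big\rangle-\frac\tau2D(\xi')-\frac12\int_0^S\alpha^2D(P_s)\,ds+\frac T2\Big(t-\tau-\int_0^S\alpha^2\Big).$$

The last term is nonnegative. Finally, $dV-dW$ equals $(\xi-\xi')ds$ before $u$ and $(\xi-\hat\xi_s)ds$ afterwards. Since $W$ is independent of $\xi$, and $\mathbb E(\xi'|\xi,\mathcal F_u)=\hat\xi_u$, the first term equals $\int_0^S\alpha(s)(M-\beta)(s\vee u)\,ds$. ∎

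### 5.2 Proof of the dimension-free inequality

**Proof of (6).** We compare $I$ with $\Psi$ at a coarser resolution. The coefficient of $\Psi$ must be exactly one, since any larger factor would compound over the scales. The weights below are chosen to achieve this.

Let

$$G_s(x)=\mathbb E(\xi-\hat\xi_s\,|\,\xi=x),\qquad g(s)^2=\mathbb E\|G_s(\xi)\|^2.$$

Since $B$ is a function of $\xi$, we have $|\beta(s)|\le b(t)g(s)$.

*Step 1: one scale.* For $0<u<S$, write $r=s/u$ and apply Lemma 2 with

$$t=\frac u8,\qquad\tau=\frac u{10},\qquad \alpha(s)=\begin{cases}(10-r)^{-1},&r<1,\\(1+8r)^{-1},&r\ge1.\end{cases}$$

This is admissible because $\tau+\int_0^\infty\alpha^2=u\left(\frac1{10}+\frac1{90}+\frac1{72}\right)=t$.

For $s\ge u$, take $P_s=\hat\xi_s$. For $s<u$, take $P_s=P_s^0+\Delta_s$, where

$$P_s^0=(1-r)\xi'+r\hat\xi_s,\qquad \Delta_s=\mathbb E(\xi-B-P_s^0\,|\,\xi').$$

The three terms in

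$$\xi-P_s^0=(\xi-\hat\xi_u)+(1-r)(\hat\xi_u-\xi')+r(\hat\xi_u-\hat\xi_s)$$

are orthogonal in $L^2$. Hence $\mathbb E\|\xi-P_s^0\|^2=2(1-r)M(u)+r^2M(s)$. Also $\mathbb E\langle B,\xi-P_s^0\rangle=(1-r)\beta(u)+r\beta(s)$. Using both expressions in (8),

$$D(P_s)=2(1-r)(M-\beta)(u)+r^2M(s)-2r\beta(s)-\mathbb E\|\Delta_s\|^2.$$

For $s\le u$ we have $\mathbb E(\hat\xi_s|\xi')=\xi'-G_s(\xi')$, and $\mathbb E(\xi|\xi')=\mathbb E(\hat\xi_u|\xi')$. Therefore

$$\Delta_s=rG_s(\xi')-G_u(\xi')-\mathbb E(B|\xi'),$$

and the triangle inequality gives

$$\big(\mathbb E\|\Delta_s\|^2\big)^{1/2}\ge\delta_r(u):=\big(g(u)-rg(ru)-b(u/8)\big)_+.$$

The total coefficient of $(M-\beta)(u)$ in Lemma 2 vanishes:

$$\int_0^u\big(\alpha-(1-r)\alpha^2\big)ds-\tau=9\int_0^u\alpha^2ds-\frac u{10}=0.$$

The coefficient of $M(s)$ is $w(r)$, and that of $\beta(s)$ has absolute value at most $q(r)$, where

$$w(r)=\begin{cases}-\dfrac{r^2}{2(10-r)^2},&r<1,\\[2mm] \dfrac1{1+8r}-\dfrac1{2(1+8r)^2},&r\ge1,\end{cases}\qquad q(r)=\begin{cases}\dfrac r{81},&r<1,\\[2mm] \dfrac1{8r},&r\ge1.\end{cases}$$

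Since $\alpha\ge1/10$ on $[0,u]$, we obtain

$$\Psi(u/8)-\Psi(u/10)\ge\int_0^Sw(s/u)M(s)\,ds-b(u/8)\int_0^Sq(s/u)g(s)\,ds+\frac u{200}\int_0^1\delta_r(u)^2dr.\tag{9}$$

*Step 2: integration over the scales.* Integrate (9) against $du/u$ on $(0,S)$. Put $\ell=\log(5/4)$ and

$$N_g^2=\int_0^Sg(u)^2du,\qquad N_b^2=\int_0^Sb(u/8)^2du=8\int_0^{S/8}b(s)^2ds.$$

Both are finite, by the boundedness of $\xi$ and by (2). As $\Psi(0+)=0$, the left side becomes

$$\int_{S/10}^{S/8}\Psi(s)\frac{ds}s\le\ell\,\Psi(S/8).$$

For the first term on the right, direct integration gives

$$\int_0^1w(r)\frac{dr}r=\frac12\log\frac{10}9-\frac1{18},\qquad \int_1^\infty w(r)\frac{dr}r=\frac12\log\frac98+\frac1{18}.$$

These integrals converge absolutely and sum to $\ell/2$. Since $w\le0$ on $(0,1)$, the first term contributes

$$\int_0^SM(s)\int_{s/S}^\infty w(r)\frac{dr}r\,ds\ge\ell\,I(S).$$

In the second term, substitute $s=ru$ and apply the Cauchy–Schwarz inequality in $u$. Its absolute value is at most

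$$N_bN_g\int_0^\infty q(r)r^{-1/2}dr=\Big(\frac2{243}+\frac14\Big)N_bN_g.$$

For the third term, the triangle inequality in $L^2(0,S)$ gives $\|\delta_r\|_{L^2(0,S)}\ge(1-\sqrt r)N_g-N_b$. Since $(y-z)_+^2\ge y^2-2yz$ for $y,z\ge0$, this term contributes at least

$$\frac1{200}\int_0^1\big[(1-\sqrt r)^2N_g^2-2(1-\sqrt r)N_gN_b\big]dr=\frac{N_g^2}{1200}-\frac{N_gN_b}{300}.$$

Collecting these estimates and minimizing over $N_g$,

$$\ell\,\Psi(S/8)\ge\ell\,I(S)+\frac{N_g^2}{1200}-0.27\,N_gN_b\ge\ell\,I(S)-22N_b^2.$$

Since $S$ is arbitrary and $176/\ell<800$, we have proved that, for every $t>0$,

$$I(8t)\le\Psi(t)+800\int_0^tb(s)^2ds.$$

Lemma 1 gives $\Psi(2t)\le I(8t)+a$, and the integrated form of (6) follows. ∎

**Proof of (7).** Apply Lemma 2 with $u=\tau=0$, $S=t/\varepsilon^2$, $\alpha\equiv\varepsilon$ and $P_s=\hat\xi_s$. Since $2\beta(s)\le M(s)+b(t)^2$,

$$\Psi(t)\ge\int_0^S\Big[\Big(\varepsilon-\frac{\varepsilon^2}2\Big)M-(\varepsilon-\varepsilon^2)\beta\Big]ds\ge\varepsilon I(S)-\frac{\varepsilon S}2b(t)^2.$$

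On the other hand, $SM(S)\le2I(S)$, so Lemma 1 gives $\Psi(S/\varepsilon)\le(1+2/\varepsilon)I(S)+a$. Combining the two bounds yields the integrated form of (7). Theorem 3 is proved. ∎

### 5.3 Proof of the lower bounds

By Theorem 3 and the Borel–Cantelli lemma, almost every $x$ in the support has the following properties:

- inequality (6) holds with $t=2^j$ and $a=j$ for all large $j$;
- for every rational $\varepsilon\in(0,1)$, inequality (7) holds with $t=\varepsilon^{-3j}$ and $a=j$ for all large $j$.

We fix such an $x$ and omit it from the notation.

**Proof of Theorem 1.** The first inequality follows from (1). For any $k>\kappa$, (3) and (4) give

$$\|B_t\|^2\le2k\,\Phi'(t)+O(1/t).\tag{10}$$

Hence $\int_0^t\|B_s\|^2ds\le2k\Phi(t)+O(\log t)$, and (6) yields

$$\Phi(2^{j+1})\le(1+1600k)\,\Phi(2^j)+O(j).$$

By iteration and monotonicity, $\Phi(t)=O(t^\theta)$ with $\theta=\log_2(1+1600k)\le2400k$. Apply Fact 3 and let $k\downarrow\kappa$. This gives $\gamma/(\gamma+2)\le2400\kappa$.

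For the other bound we may assume $\kappa<1/2$. Choose a rational $\delta\in(0,\frac12-\kappa)$, and set $k=\frac12-\delta$ and $\varepsilon=\delta/2$. By (10) and concavity, $\frac t2\|B_t\|^2\le k\Phi(t)+O(1)$. Moreover,

$$(2+\varepsilon)(k+\varepsilon)=(1+\delta/4)(1-\delta)\le e^{-3\delta/4}.$$

Thus (7) gives

$$\Phi(\varepsilon^{-3(j+1)})\le\varepsilon^{-3\theta}\,\Phi(\varepsilon^{-3j})+O(j),\qquad \theta=1-\frac{\delta}{4\log(2/\delta)}\in(0,1).$$

Therefore $\Phi(t)=O(t^\theta)$. By Fact 3, $\gamma$ is finite and $\delta\le8\log(2/\delta)/(\gamma+2)$.

If $\delta\ge2/(\gamma+2)$, this implies $\delta\le8\log(\gamma+2)/(\gamma+2)$. If $\delta<2/(\gamma+2)$, the same conclusion is immediate. Let $\delta\uparrow\frac12-\kappa$. ∎

**Proof of Theorem 2(a).** Split the integral in (4) at $h=t^{-1/2}$. Below this point, $\|m(h)\|^2\le1/t$. Above it, (1) and (5) give $\|m\|^2F\le Cv\log^pt$, provided $h_0$ is small enough. By (3),

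$$\|B_t\|^2=O(t^{-1}\log^pt).$$

Inequality (6) then gives $\Phi(2^{j+1})-\Phi(2^j)=O(j^{p+1})$. Summing, $\Phi(t)=O(\log^{p+2}t)$, and Fact 3 concludes the proof. ∎

### 5.4 Proof of the sharpness results

**Proof of Proposition 1.** We use exponential tilting, as is classical for Hilbertian small balls (see Lifshits (1997)).

Put $\theta=\gamma/(\gamma+2)$. The measure $\mu_{x,t}$ is Gaussian. Its covariance $C_t$ has eigenvalues $\lambda_k/(1+t\lambda_k)\le1/t$, and $B_t(x)$ has coordinates $x_k/(1+t\lambda_k)$ in the eigenbasis. Comparison with an integral gives $\operatorname{tr}C_t\sim ct^{\theta-1}$ for some $c>0$. By the monotone density theorem,

$$\mathbb E\|B_t(X)\|^2=\sum_k\frac{\lambda_k}{(1+t\lambda_k)^2}=(t\operatorname{tr}C_t)'\sim\theta c\,t^{\theta-1}.$$

The variance of $\|B_t(X)\|^2$ is at most $2/t$ times its mean. Apply Chebyshev's inequality and the Borel–Cantelli lemma along $t=j^{2/\theta}$, and then use monotonicity in $t$. For almost every $x$,

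$$\|B_t(x)\|^2\sim\theta c\,t^{\theta-1},\qquad T:=2\Phi_x'(t)=\operatorname{tr}C_t+\|B_t(x)\|^2\sim(1+\theta)c\,t^{\theta-1}.$$

In particular, $\Phi_x(t)\sim tT/(2\theta)$.

Under $\mu_{x,t}$, the variable $\|y-x\|^2$ has mean $T$ and variance

$$2\operatorname{tr}C_t^2+4\langle C_tB_t,B_t\rangle\le4T/t.$$

Let $d=\sqrt{8T/t}$, so that $d=o(T)$ and $td\to\infty$. For small $h$, choose $t$ with $T+d=h^2$. By Chebyshev's inequality, $\|y-x\|^2\in[h^2-2d,h^2]$ with probability at least $1/2$. Undoing the tilt,

$$\tfrac12e^{-td}\le F_x(h)\,e^{\Phi_x(t)-th^2/2}\le1.$$

Hence $-\log F_x(h)\sim(\theta^{-1}-1)\,tT/2\asymp h^{-\gamma}$.

The same display shows that the law of $X$ conditioned on the ball has density at most $2e^{td}$ with respect to $\mu_{x,t}$. Write $\mathbb E_h$ for expectation under this conditional law. For a unit vector $f$, the variable $N=\langle y-x+B_t(x),f\rangle$ is centred Gaussian under $\mu_{x,t}$, with variance at most $1/t$. Thus $\int e^{tN^2/4}d\mu_{x,t}\le\sqrt2$, and Jensen's inequality gives

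$$\mathbb E_hN^2\le\frac4t\log\big(2\sqrt2\,e^{td}\big)=o(h^2),$$

uniformly in $f$. Both $\|m_x(h)\|$ and $(\|\Gamma_x(h)\|_\infty/F_x(h))^{1/2}$ are therefore $\|B_t(x)\|+o(h)$. Finally,

$$\frac{\|B_t(x)\|^2}{h^2}\to\frac{\theta}{1+\theta}=\frac\gamma{2\gamma+2}.\qquad∎$$

**Proof of Theorem 2(b).** Let the $U_k$ be independent and uniform on the unit spheres of mutually orthogonal three-dimensional subspaces. Set

$$X=\sum_{k\ge1}r_kU_k,\qquad r_k=\exp\big(-k^{1/(p+1)}\big).$$

The support is the compact set of points $x=\sum r_ku_k$, with each $u_k$ on the corresponding sphere. Fix such a point. By Archimedes' theorem, the variables $R_k=r_k^2\|U_k-u_k\|^2$ are independent and uniform on $[0,4r_k^2]$. We have $\|X-x\|^2=\sum R_k$ and

$$X-x=-\sum_k\frac{R_k}{2r_k}u_k+\sum_k\zeta_k,$$

where $\zeta_k$ is the component of $r_kU_k$ orthogonal to $u_k$. Given $(R_k)$, the $\zeta_k$ are independent and centred, and $\|\zeta_k\|^2\le R_k$. With $\mathbb E_h$ again denoting expectation conditioned on the ball,

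$$\frac{\|\Gamma_x(h)\|_\infty}{F_x(h)}\le\sup_k\mathbb E_hR_k+\sum_k\frac{\mathbb E_hR_k^2}{4r_k^2}.\tag{11}$$

Let $J=h^2-\sum R_k$ and $\sigma^2=\mathbb E_hJ=2v_x(h)/F_x(h)$. Condition further on the $R_j$ with $j\ne k$, and put $z=h^2-\sum_{j\ne k}R_j$. Then $R_k$ is uniform on $[0,\min(z,4r_k^2)]$ and $J=z-R_k$. So $R_k$ is stochastically smaller than $J$.

The distribution function of a sum of independent uniform variables is log-concave (Prékopa (1973)), and this passes to the infinite sum. Hence $A(z)=\mathbb P_h(J\ge z)$ is log-concave on $[0,\infty)$, with $A(0)=1$. It follows that $A(z+z')\le A(z)A(z')$. Integrating in $z$ and $z'$ gives $\mathbb E_hJ^2\le2\sigma^4$. Therefore

$$\mathbb E_hR_k\le\min(4r_k^2,\sigma^2),\qquad \mathbb E_hR_k^2\le\min(16r_k^4,2\sigma^4).$$

There are $O((1+j)^p)$ indices $k$ with $e^{-j-1}<r_k\le e^{-j}$. Each contributes $O(\sigma^2e^{-2|j-\log(1/\sigma)|})$ to the sum in (11). The right side of (11) is thus $O(\sigma^2\log^p(1/\sigma))$. Moreover,

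$$\sigma^2\le h^2=\sigma^2+\sum_k\mathbb E_hR_k\le\sigma^2+2\sigma\sum_kr_k.$$

So $\log(1/\sigma)\asymp\log(1/h)$, which proves (5).

Finally, $F_x(h)\le\prod_k\min\big(1,h^2/(4r_k^2)\big)$. For small $h$ and some $c>0$, this gives

$$-\log F_x(h)\ge\#\{k:r_k\ge\sqrt h\}\,\log(1/h)\ge c\log^{p+2}(1/h).$$

The matching upper bound follows from part (a), because $F_x$ is the same at every point of the support. ∎
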